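# What Does Denoising Add, If Not Information? On the Margin Created by Low-Level Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising cannot add information about a label, yet it often makes classification easier. Turgeman and Tirer explained gains of this kind for a mixture of two Gaussians, a nearest-mean classifier and a linear projection. We identify what denoising adds for arbitrary data: margin. Consider any signal distribution of finite variance, in any dimension and with any labels, observed in Gaussian noise of level $\sigma$. Write its Bayes error as the Gaussian tail $\mathcal Q(\sqrt{\mathcal S})$. For $\mathcal S\ge9$, we prove that the minimum mean squared error denoiser, which uses no labels, separates the classes with margin $\sigma(\sqrt{\mathcal S}-3)$ outside an event of probability $9e^{-\sqrt{\mathcal S}}$. The two-Gaussian model with the same Bayes error has margin at most $\sigma\sqrt{\mathcal S}$, so it is the worst case up to an additive $3\sigma$. Before denoising, no positive margin can be guaranteed, however small the Bayes error. We also prove that every class posterior is close to a Lipschitz function of the denoised signal, with an optimal dimension-free rate. Consequently, the number of labels needed after denoising is bounded in terms of the information in the observation, whereas on raw data it can grow linearly with the dimension for every learner.

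## 1 Introduction

Recognition systems often restore a degraded signal before they classify it. The restoration module is usually trained for squared error and knows nothing about the task that follows. If $Y$ is the label, $X$ the observation and $Z$ the restored signal, the data processing inequality gives

$$I(Y;Z)\le I(Y;X). \tag{1}$$

The benefit of restoration must therefore lie in something other than information.

Turgeman and Tirer (2026) studied this tension for two Gaussian classes with means $\pm v$ and signal-to-noise ratio (SNR) $\mathcal S=\|v\|^2/\sigma^2$. Using a Gaussian approximation of the error, they showed that a projection preserving $v$ improves the nearest-mean classifier at finite sample sizes. Their experiments show similar gains when a nonlinear denoiser is applied to natural images, and they list nonlinear processing as a direction for future theory. This leaves a basic question: which property of a classification problem does denoising improve, whatever the data and the labels?

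We show that one such property is the distance between the classes. Our contributions are as follows.

- We prove that the minimum mean squared error (MMSE) denoiser gives every problem essentially the margin of the two-Gaussian model with the same Bayes error. The leading constant is optimal, and the bound depends on neither the dimension nor the number of classes.
- We show that the denoiser creates this margin. There are nearly error-free problems on which every classifier with a prescribed positive margin on the raw observations is close to chance.
- For problems of any difficulty, we prove that the class posterior is close to a Lipschitz function of the denoised signal, at the optimal rate.
- We deduce a dimension-free finite-sample guarantee for a simple classifier applied after denoising. No learner on the raw labeled sample has such a guarantee.

## 2 Background and related work

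Let $X=X_0+\sigma W$ with $W$ standard Gaussian. Write $\Pi_x$ for the law of $X_0$ given $X=x$, and $D(x)$ for its mean. The posteriors form an exponential family, so

$$\mathrm{KL}(\Pi_x\|\Pi_u)+\mathrm{KL}(\Pi_u\|\Pi_x)=\sigma^{-2}\langle x-u,\,D(x)-D(u)\rangle .$$

Hence $D(x)$ determines $\Pi_x$, and (1) is an equality for $Z=D(X)$. This is classical; see Gribonval (2011) for the invertibility of $D$. It gives no lower bound on the distance between denoised classes.

Liu et al. (2019) study a tradeoff between restoration quality and the error of a fixed classifier. Xu et al. (2020) define a notion of information that processing can increase. Lin and Mei (2025) bound the information lost by contrastive encoders. Learning guarantees based on metric margins (von Luxburg and Bousquet, 2004) assume the regularity that we derive.

Our notion of margin error is the optimal adversarial risk, whose relation to optimal transport was developed by Bhagoji et al. (2019) and Pydi and Jog (2020). Randomized and denoised smoothing (Cohen et al., 2019; Salman et al., 2020) certify robustness to perturbations made *before* the noise is added. Our question concerns the output of the denoiser. For Gaussian-smoothed laws, Polyanskiy and Wu (2016) control entropic quantities by the Wasserstein distance, with a factor of order $\sqrt d$. We know of no earlier bound on the separation of denoised classes that holds for every distribution and dimension.

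The proofs use the variational scheme of Jordan, Kinderlehrer and Otto (1998), abbreviated JKO. Sonoda and Murata (2019) interpreted denoising as transport along the backward heat flow. Cherf et al. (2026) proved that JKO steps are nonexpansive, a result they attribute to Han and Zhu in the case of the entropy. An estimate from the proof of Cherf et al. is our main external tool. Letrouit and Manole (2026) prove related dimension-free stability results for uniformly log-concave measures. The measures considered here can be arbitrarily multimodal.

## 3 Theory

We first fix the setting and then state the results. All logarithms are natural.

### 3.1 Problem setup: data model, classifier, and data processing

**Data model.** The clean signal $X_0\in\mathbb R^d$ and the label $Y\in\{1,\dots,K\}$ have an arbitrary joint law with $\mathbb E\|X_0\|^2<\infty$. At least two classes have positive probability. We observe

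$$X=X_0+\sigma W,\qquad W\sim\mathcal N(0,I_d)\ \text{ independent of }(X_0,Y).$$

Let $\eta_k(x)=\mathbb P(Y=k\mid X=x)$, and let $p^*=\mathbb E[1-\max_k\eta_k(X)]>0$ be the Bayes error. With $\mathcal Q(t)=\mathbb P(\mathcal N(0,1)>t)$, when $p^*\le1/2$ we define the *effective SNR* $\mathcal S$ by

$$p^*=\mathcal Q(\sqrt{\mathcal S}).$$

In the *two-Gaussian model*, the classes are equally likely and $X_0=\pm v$. Its effective SNR is $\|v\|^2/\sigma^2$.

**The classifier.** Most of our results concern the best classifier with a given margin.

**Definition 1.** For a representation $Z\in\mathbb R^d$ and $r\ge0$, the *margin error* is

$$\mathrm{err}_r(Z)=\inf\ \mathbb P(Z\notin G_Y).$$

The infimum is over Borel sets $G_1,\dots,G_K$ such that points in different sets are more than $2r\sigma$ apart.

Thus a sample counts as correct only if it would remain so under every perturbation of norm at most $r\sigma$.

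For finite samples we use a prototype rule of the type studied by Györfi and Weiss (2021). Given $N$ labeled samples, the first $M=\lfloor\sqrt N\rfloor$ representations define a Voronoi partition. The other samples label its cells by majority vote.

**Data processing.** We use the MMSE denoiser $D(x)=\mathbb E[X_0\mid X=x]$, which is the population target of squared-error training. It depends only on the unlabeled distribution. It does not inflate the scale of the data, since $\mathrm{Cov}(D(X))\preceq\mathrm{Cov}(X_0)\preceq\mathrm{Cov}(X)$.

**Additional notations.** We write $P$ for the law of $X$, $P_k$ for its law given $Y=k$, and $W_p$ for the $p$-Wasserstein distance. The information in the observation is $\mathcal I=I(X_0;X)$.

### 3.2 Theoretical results

Section 3.2.1 compares the geometry of the classes before and after denoising. Section 3.2.2 treats learning from finitely many labels. Appendix A contains the proofs.

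#### 3.2.1 Margin gain due to denoising

We start with the raw observations.

**Theorem 1 (The margin before the processing).** *For all $\alpha,r,L>0$ there is a balanced binary problem, in some dimension, such that*

$$p^*\le\alpha,\qquad W_2(P_1,P_2)\le\alpha\sigma,\qquad \mathrm{err}_r(X)\ge\tfrac12-\alpha,$$

*and $\mathbb E|\eta_2(X)-h(X)|\ge\frac12-\alpha$ for every $(L/\sigma)$-Lipschitz function $h$.*

**Remark.** The example is a sparse mixture tuned to its detection threshold, as in Donoho and Jin (2004). The obstruction holds at the population level, so more labels do not remove it.

Denoising rules out this behavior. The mechanism is simplest when each class is given its own denoiser.

**Theorem 2 (Separation under class-aware denoising).** *Let $\nu_k$ be the law of $\mathbb E[X_0\mid X,Y=k]$ given $Y=k$. For any two classes $j,k$ of positive probability,*

$$W_2^2(\nu_j,\nu_k)\ \ge\ 2\sigma^2\,\mathrm{KL}(P_j\|P_k).$$

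*Equality holds in the two-Gaussian model.*

A class-aware denoiser cannot be used before classification, and a large Wasserstein distance does not imply a margin. Our main result removes both limitations.

**Theorem 3 (The margin after the processing).** *For every problem in Section 3.1 and every $r\ge0$,*

$$\mathrm{err}_r(D(X))\ \le\ p^*\cdot\max\Big\{32\,e^{(r+2)^2/2},\ 12\log\frac1{p^*}\Big\}. \tag{2}$$

*In particular, if $\mathcal S\ge9$, then*

$$\mathrm{err}_{\sqrt{\mathcal S}-3}(D(X))\le 9e^{-\sqrt{\mathcal S}}. \tag{3}$$

*In the two-Gaussian model, $\mathrm{err}_{\sqrt{\mathcal S}}(D(X))=1/2$.*

**Discussion.** For large $\mathcal S$, the margin that can be guaranteed over all problems is zero before denoising. After denoising it lies between $\sigma(\sqrt{\mathcal S}-3)$ and $\sigma\sqrt{\mathcal S}$. The model of Turgeman and Tirer is therefore extremal: up to $3\sigma$, no equally accurate problem is less separated after denoising. The same example shows that the coefficient $1/2$ of $r^2$ in (2) cannot be lowered.

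It is elementary that a small Bayes error forces the *clean* classes apart, since two signals at distance $2r\sigma$ are confused with probability $\mathcal Q(r)$. The posterior mean does not inherit this distance. For example, let $\sigma=1$, with $X_0=0$ in one class and $X_0\sim\mathcal N(0,cd^{-1/2}I_d)$ in the other. The clean classes are about $\sqrt c\,d^{1/4}$ apart, while typical denoised signals have norm at most $c+o(1)$. Averaging can thus shrink the separation by an unbounded factor. Theorem 3 determines where this shrinkage must stop.

When the classes overlap substantially, smoothness of the posterior takes the place of a margin.

**Theorem 4 (Smoothness after the processing).** *For every problem in Section 3.1, every class $k$ and every $L>0$, there is an $(L/\sigma)$-Lipschitz function $h:\mathbb R^d\to[0,1]$ such that*

$$\Big(\mathbb E\big[(\eta_k(X)-h(D(X)))^2\big]\Big)^{1/2}\le\frac1L .$$

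*As $L\to\infty$, the bound is optimal up to a factor $16+o(1)$.*

**Remark.** By Theorem 1, no bound tending to zero holds with $X$ in place of $D(X)$.

Theorems 3 and 4 also cover deblurring, super-resolution and inpainting, where $X=HX_0+\sigma W$ with $\|H\|_{\rm op}\le1$. Apply them to the signal $HX_0$, whose posterior mean is $H\,\mathbb E[X_0\mid X]$. Pulling the sets $G_k$ and the function $h$ back through $H$ preserves the margin and the Lipschitz bound.

#### 3.2.2 The gain with finitely many labels

Here $K=2$, and errors are averaged over the training set. The first statement is a standard type of lower bound (compare Li et al., 2017), which we include as the baseline.

**Theorem 5 (The probability of error before the processing).** *Fix $\mathcal S>0$, $d$ and $N$. Every learner that receives only $N$ raw labeled samples has error at least*

$$\frac12-\mathcal S\sqrt{\frac N{2d}}$$

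*on some two-Gaussian model with SNR $\mathcal S$.*

**Theorem 6 (The probability of error after the processing).** *Let $N\ge4$, and let $p_N$ be the error of the prototype rule on denoised samples. Let $\sigma\rho$ be the expected distance from $D(X)$ to its nearest prototype. For every binary problem in Section 3.1,*

$$p_N-p^*\le4\sqrt\rho+\sqrt{\frac M{N-M}}. \tag{4}$$

*Moreover, for a universal constant $C$,*

$$p_N-p^*\le C\left(\frac{(1+\mathcal I)^2}{\log N}\right)^{1/5}. \tag{5}$$

**Discussion.** Neither bound assumes any regularity of the labels. The quantity $\rho$ can be estimated from unlabeled data, and it controls all binary tasks on the same signals.

Two-Gaussian models have $\mathcal I\le\log2$. On the class of all problems with $\mathcal I\le\log 2$, every raw learner therefore needs order $d$ labels in the worst case, while one fixed rule after denoising needs a number independent of $d$. This comparison holds against every learner, so the gain does not come from choosing a weak classifier. It comes from the knowledge of the signal distribution stored in the denoiser.

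A logarithmic rate is unavoidable in (5). Place mass $1/\log N$ uniformly on $N$ widely spaced signals with independent random labels, and the remaining mass on one more signal. Then $\mathcal I\le2$, most of these labels are never observed, and every learner has excess error at least of order $1/\log N$. We do not claim that the exponent $1/5$ is optimal.

## 4 Conclusion

The MMSE denoiser leaves the information about a label unchanged, but it turns statistical distinguishability into Euclidean distance. It does so for every signal distribution, and essentially at least as well as in the two-Gaussian model. This gives a distribution-free reason to denoise before classifying.

The results are theoretical and concern Gaussian noise and the exact denoiser. They extend to a learned denoiser to the extent that its error is smaller than the margin. It remains open whether the logarithmic term in (2) is needed, what the best additive constant in (3) is, and which other noise laws have the same property.

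## A Proofs

By rescaling, we assume $\sigma=1$. Let $\gamma=\mathcal N(0,I_d)$, and let $\mathcal P_2$ be the set of laws with finite second moment $m_2$. We write $D_\#\mu$ for the law of $D(X')$ when $X'\sim\mu$.

### A.1 Existing results

For any event $F$, the data processing inequality for relative entropy gives

$$\mathrm{KL}(R\|R')\ge R(F)\log\frac1{R'(F)}-\log2. \tag{6}$$

Let $\mathcal K=\{\lambda:\mathrm{KL}(\lambda\|\gamma)<\infty\}$. The variational formula for relative entropy gives

$$\mathrm{KL}(\lambda\|\gamma)\ge \tfrac14m_2(\lambda)-\tfrac d2\log2, \tag{7}$$

so $\mathcal K\subset\mathcal P_2$. For $\lambda\in\mathcal K$ and $\nu\in\mathcal P_2$, define

$$
\begin{aligned}
\mathcal C(\lambda,\nu)&=\max_{U\sim\lambda,\ T\sim\nu}\mathbb E\langle U,T\rangle,\\
\Psi(\nu)&=\max_{\lambda\in\mathcal K}\ \{\mathcal C(\lambda,\nu)-\mathrm{KL}(\lambda\|\gamma)\},\\
\Delta(\lambda,\nu)&=\Psi(\nu)-\mathcal C(\lambda,\nu)+\mathrm{KL}(\lambda\|\gamma)\ \ge0 .
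\end{aligned}
$$

The problem defining $\Psi$ is equivalent to minimizing $\frac12W_2^2(\lambda,\nu)+\int\lambda\log\lambda$, which is one JKO step. Its optimum is attained (Cherf et al., 2026, Lemma 3.9), and $\Delta(\lambda,\nu)$ is the suboptimality of $\lambda$.

We use the convexity of entropy along generalized geodesics (Ambrosio et al., 2008, Proposition 9.3.9). If $T$ has a density and $U_0,U_1$ are its images under optimal transport maps, then the negative differential entropy of $(1-\theta)U_0+\theta U_1$ is convex in $\theta\in[0,1]$.

The next estimate appears in the proof of Theorem 3.7 of Cherf et al. (2026). We include an argument for the case that we need.

**Lemma 1.** *For $\lambda\in\mathcal K$ and $\nu,\nu'\in\mathcal P_2$,*

$$\sqrt{2\Delta(\lambda,\nu')}\le\sqrt{2\Delta(\lambda,\nu)}+W_2(\nu,\nu').$$

*Proof.* Let $(T,T+V)$ be an optimal coupling of $\nu$ and $\nu'$. Fix $\xi>0$ and an independent $G\sim\gamma$. For $t\in\mathbb R$, let $\nu^t$ be the law of $T^t=T+tV+\xi G$, which has a density. Let $U^t$ and $U^t_*$ be the images of $T^t$ under the optimal maps to $\lambda$ and to a maximizer for $\Psi(\nu^t)$.

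Along $U_\theta=(1-\theta)U_*^t+\theta U^t$, consider the function

$$\theta\mapsto\mathrm{KL}(\mathrm{Law}(U_\theta)\|\gamma)-\mathbb E\langle U_\theta,T^t\rangle .$$

It is strongly convex with modulus $\mathbb E\|U^t-U_*^t\|^2$, and it is minimal at $\theta=0$. Hence $\mathbb E\|U^t-U^t_*\|^2\le2\Delta(\lambda,\nu^t)$.

The variables $U^t$ and $U^t_*$ remain feasible at other times. Thus $t\mapsto\mathcal C(\lambda,\nu^t)$ and $t\mapsto\Psi(\nu^t)$ have supporting lines at every $t$, with slopes $\mathbb E\langle U^t,V\rangle$ and $\mathbb E\langle U^t_*,V\rangle$. Both functions are therefore convex and locally Lipschitz. For almost every $t$,

$$\frac{d}{dt}\Delta(\lambda,\nu^t)=\mathbb E\langle U_*^t-U^t,V\rangle\le W_2(\nu,\nu')\sqrt{2\Delta(\lambda,\nu^t)} .$$

Integrate the derivative of $\sqrt{2\Delta+\epsilon}$ over $[0,1]$ and let $\epsilon\to0$. This proves the claim for $\nu^0$ and $\nu^1$.

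Finally, let $\xi\to0$. The function $\mathcal C(\lambda,\cdot)$ is $\sqrt{m_2(\lambda)}$-Lipschitz in $W_2$. By (7), the maximizers have locally bounded second moments, so $\Psi$ is also continuous. ∎

### A.2 Two auxiliary lemmas

Let $\pi$ be the law of $X_0$, and set $\psi(x)=\log\int e^{\langle x,s\rangle-\|s\|^2/2}\,\pi(ds)$. Then $P=e^\psi\gamma$ and

$$\mathrm{KL}(\Pi_x\|\Pi_u)=\psi(u)-\psi(x)-\langle D(x),u-x\rangle. \tag{8}$$

Also, $\langle x,\mathbb EX_0\rangle-\frac12\mathbb E\|X_0\|^2\le\psi(x)\le\frac12\|x\|^2$, so $\psi$ is integrable under every law in $\mathcal P_2$.

Call $\mu$ *admissible* if it has a bounded density with respect to $P$. Then $\mu\in\mathcal K$ and $D_\#\mu\in\mathcal P_2$. Define

$$\mathcal T(\mu,\lambda)=\inf_{X'\sim\mu,\ U\sim\lambda}\mathbb E\,\mathrm{KL}(\Pi_{X'}\|\Pi_U).$$

The first lemma expresses JKO suboptimality in statistical terms.

**Lemma 2.** *Let $\mu$ be admissible, $\nu=D_\#\mu$ and $\lambda\in\mathcal K$. The infimum defining $\mathcal T$ is attained, and*

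$$\mathcal T(\mu,\lambda)+\mathrm{KL}(\lambda\|P)=\mathrm{KL}(\mu\|P)+\Delta(\lambda,\nu)-\Delta(\mu,\nu). \tag{9}$$

*Consequently, $\Delta(\mu,\nu)\le\mathrm{KL}(\mu\|P)$. In particular, $\Delta(P,D_\#P)=0$.*

*Proof.* Every coupling of $\lambda$ and $\nu$ lifts to a coupling of $\lambda$ and $\mu$, by drawing $X'$ conditionally on $D(X')$. By (8), the infimum is therefore attained and

$$\mathcal T(\mu,\lambda)=\int\psi\,d\lambda-\int\psi\,d\mu+\int\langle D(x),x\rangle\,d\mu-\mathcal C(\lambda,\nu).$$

Since $\mathcal T(\mu,\mu)=0$, the third term equals $\mathcal C(\mu,\nu)$. Substituting $\int\psi\,d\lambda=\mathrm{KL}(\lambda\|\gamma)-\mathrm{KL}(\lambda\|P)$, and likewise for $\mu$, gives (9). For the last claims, choose $\lambda$ with $\Delta(\lambda,\nu)=0$ and note that the left side of (9) is nonnegative. ∎

The second lemma shows that conditioning an optimal pair leaves it nearly optimal.

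**Lemma 3.** *Suppose that $\Delta(\lambda,\nu)=0$ and that $(U,T)$ attains $\mathcal C(\lambda,\nu)$. Let $E$ be an event of probability $q\ge1/2$, and let $\lambda',\nu'$ be the laws of $U,T$ given $E$. Then $\lambda'\in\mathcal K$ and $\Delta(\lambda',\nu')\le2\log2$.*

*Proof.* We may assume $q<1$. Let $\lambda'',\nu''$ be the laws given $E^c$. Then

$$q\,\mathrm{KL}(\lambda'\|\gamma)+(1-q)\,\mathrm{KL}(\lambda''\|\gamma)=\mathrm{KL}(\lambda\|\gamma)+I(U;1_E)\le\mathrm{KL}(\lambda\|\gamma)+\log2 .$$

Splitting the expectation gives $\mathcal C(\lambda,\nu)\le q\,\mathcal C(\lambda',\nu')+(1-q)\,\mathcal C(\lambda'',\nu'')$. Mixing the maximizers for $\nu'$ and $\nu''$, and using convexity of relative entropy, gives $q\Psi(\nu')+(1-q)\Psi(\nu'')\le\Psi(\nu)$. Together, these three inequalities yield

$$q\,\Delta(\lambda',\nu')+(1-q)\,\Delta(\lambda'',\nu'')\le\log2 .\qquad∎$$

### A.3 Proof of Theorem 1

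Fix $n,c\ge1$ and put $m=n/\mathcal Q(c)$. For large $a$, let

$$d=\big\lceil\sqrt a\,e^{a^2/2+ac}\big\rceil,\qquad\theta=m/d .$$

In class 1, $X_0=0$. In class 2, each coordinate of $X_0$ independently equals $a$ with probability $\theta$ and is zero otherwise.

*Bayes error.* Decide class 2 when some coordinate of $X$ exceeds $a+c$. In class 1, the error is at most $d\,\mathcal Q(a+c)\le2/\sqrt a$. In class 2, it is at most $(1-\theta\mathcal Q(c))^d\le e^{-n}$.

*Wasserstein distance.* In class 2, replace $W_i$ by $2c-W_i$ whenever coordinate $i$ is active and $W_i>c$. Call the resulting law $\tilde P_2$. Since $\mathcal Q(c+u)\le\mathcal Q(c)e^{-cu}$ for $u\ge0$,

$$W_2^2(P_2,\tilde P_2)\le4m\int_0^\infty2u\,\mathcal Q(c+u)\,du\le\frac{8n}{c^2}.$$

Let $\varphi$ be the standard normal density. The coordinates under $\tilde P_2$ are independent with density $(1-\theta)\varphi+\theta f$, where $f$ is a density satisfying $f(x)\le2\varphi(x-a)1\{x\le a+c\}$. Hence $f/\varphi\le2e^{a^2/2+ac}\le2d/\sqrt a$. Bounding the relative entropy of each coordinate by its $\chi^2$ divergence,

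$$\mathrm{KL}(\tilde P_2\|\gamma)\le d\theta^2\int\frac{f^2}\varphi\le\frac{2m^2}{\sqrt a}.$$

Talagrand's (1996) inequality $W_2^2(\cdot,\gamma)\le2\,\mathrm{KL}(\cdot\|\gamma)$ and $P_1=\gamma$ now give

$$w:=W_2(P_1,P_2)\le\sqrt{8n}/c+2ma^{-1/4}.$$

Choosing $n$, then $c$, then $a$ large makes both $p^*$ and $w$ arbitrarily small.

*Consequences.* In an optimal coupling, the two observations are more than $2r$ apart with probability at most $w/(2r)$. Otherwise, at least one of them lies outside its set $G_k$. Thus $\mathrm{err}_r(X)\ge\frac12-\frac w{4r}$.

For an $L$-Lipschitz $h$,

$$\mathbb E|h(X)-1_{Y=2}|\ge\tfrac12\Big(1+\int h\,dP_1-\int h\,dP_2\Big)\ge\tfrac12(1-Lw).$$

Since $\mathbb E|\eta_2(X)-1_{Y=2}|=2\,\mathbb E[\eta_1\eta_2]\le2p^*$, the last claim follows. ∎

### A.4 Proof of Theorem 2

Lemma 2 for the prior of class $j$ gives $\Delta(P_j,\nu_j)=0$. By Lemma 1, $\Delta(P_j,\nu_k)\le\frac12W_2^2(\nu_j,\nu_k)$. Identity (9) for the prior of class $k$, with $\mu=P_k$ and $\lambda=P_j$, gives $\mathrm{KL}(P_j\|P_k)\le\Delta(P_j,\nu_k)$. In the two-Gaussian model, both sides of the theorem equal $4\|v\|^2$. ∎

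### A.5 Proof of Theorem 3

If the margin error is large, many observations from different classes can be paired so that their denoised versions are close. We apply a JKO step to the midpoints of these pairs. The resulting observations will force a large Bayes error.

**Step 1: pairing.** Partition $\mathbb R^d$ into countably many cubes of diameter at most $1/4$. Form a graph whose vertices are the pairs $(B,k)$ of a cube and a class, with weights $\mathbb P(D(X)\in B,\,Y=k)$. Join $(B,k)$ to $(B',k')$ when $k\ne k'$ and $\mathrm{dist}(B,B')\le2r$.

Enumerate the edges. Give each edge in turn a mass equal to the smaller remaining weight of its endpoints, and subtract that mass from both. Let $\beta$ be the total mass assigned.

Every edge has an endpoint whose weight is exhausted, and the exhausted vertices have total original weight at most $2\beta$. Let $G_k$ be the union of the cubes $B$ for which $(B,k)$ is not exhausted. These sets are feasible in Definition 1, so

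$$\mathrm{err}_r(D(X))\le2\beta. \tag{10}$$

Assume $\beta>0$. A uniformly random subset of the classes separates the two labels of any edge with probability $1/2$. Hence some subset $J$ separates edges of total mass at least $\beta/2$. Put

$$f_1=\sum_{k\in J}\eta_k,\qquad f_2=1-f_1,$$

and note that $\mathbb E\min(f_1(X),f_2(X))\le p^*$.

Choose one of the separated edges with probability proportional to its mass. At each endpoint $(B,k)$, draw an observation from the law of $X$ given $\{D(X)\in B,\,Y=k\}$. Call the observation with label in $J$ by $X_1$, and the other by $X_2$. Then

$$\mathrm{Law}(X_i)\le\frac2\beta f_i\,P\quad(i=1,2),\qquad\|D(X_1)-D(X_2)\|\le2r+\tfrac12 . \tag{11}$$

**Step 2: a JKO step from the midpoints.** Let $T=\frac12(D(X_1)+D(X_2))$ have law $\nu$. Choose $\lambda$ with $\Delta(\lambda,\nu)=0$. Extend the probability space by a variable $U\sim\lambda$ such that $(U,T)$ attains $\mathcal C(\lambda,\nu)$.

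After exchanging the indices 1 and 2, and replacing $J$ by its complement if necessary, the event

$$E=\{f_1(U)\le f_2(U)\}$$

has probability at least $1/2$. Let $\lambda',\nu',\mu'$ be the laws of $U,T,X_1$ given $E$. By (11),

$$\mu'\le\frac4\beta f_1P,\qquad W_2(\nu',D_\#\mu')\le r+\tfrac14 . \tag{12}$$

Lemmas 1 and 3 give

$$\sqrt{2\Delta(\lambda',D_\#\mu')}\le2\sqrt{\log2}+r+\tfrac14\le r+2 .$$

By (12), $\mu'$ is admissible and $\mathrm{KL}(\mu'\|P)\le\log(4/\beta)$. Identity (9) and $\Delta\ge0$ therefore yield

$$\mathcal T(\mu',\lambda')+\mathrm{KL}(\lambda'\|P)\le\frac{(r+2)^2}2+\log\frac4\beta . \tag{13}$$

**Step 3: comparison with the Bayes error.** Let $(X',U')$ attain $\mathcal T(\mu',\lambda')$. Given this pair, draw a label $Y'$ with probabilities $\eta_k(X')$. The label probabilities at $x$ are the image of $\Pi_x$ under the channel from $X_0$ to $Y$. The chain rule, convexity and data processing thus give

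$$\mathrm{KL}\big(\mathrm{Law}(U',Y')\,\|\,\mathrm{Law}(X,Y)\big)\le\mathrm{KL}(\lambda'\|P)+\mathcal T(\mu',\lambda'). \tag{14}$$

Consider the set $F=\{(x,y):f_1(x)\le f_2(x),\ y\in J\}$. Under the law of $(X,Y)$, its probability is at most $\mathbb E\min(f_1,f_2)\le p^*$. On the other hand, $f_1(U')\le f_2(U')$ almost surely, so (12) gives

$$\mathbb P((U',Y')\notin F)=\int f_2\,d\mu'\le\frac4\beta\int f_1f_2\,dP\le\frac{4p^*}\beta .$$

Combining (6), (13) and (14),

$$\Big(1-\frac{4p^*}\beta\Big)\log\frac1{p^*}-\log2\le\frac{(r+2)^2}2+\log\frac4\beta .$$

Equivalently,

$$\log\frac\beta{p^*}\le\frac{(r+2)^2}2+\log8+\frac{4p^*}\beta\log\frac1{p^*}.$$

If $\beta\ge6p^*\log(1/p^*)$, the last term is at most $2/3<\log2$, and so $\beta\le16p^*e^{(r+2)^2/2}$. Together with (10), this proves (2).

**Step 4: the remaining claims.** Let $t=\sqrt{\mathcal S}\ge3$. Then $p^*\le e^{-t^2/2}/(t\sqrt{2\pi})\le e^{-t^2/2}/7.5$. For $r=t-3$, the first term in (2) satisfies

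$$32p^*e^{(t-1)^2/2}\le\frac{32\sqrt e}{7.5}\,e^{-t}\le9e^{-t}.$$

For the second term, use $u\log(1/u)\le2\sqrt u/e$ and $t^2/4\ge t-1$ to obtain

$$12p^*\log(1/p^*)\le\frac{24}{\sqrt{7.5}}\,e^{-t}\le9e^{-t}.$$

This proves (3).

In the two-Gaussian model, $D(x)=v\tanh\langle v,x\rangle$ lies in a segment of length $2\sqrt{\mathcal S}$. At $r=\sqrt{\mathcal S}$, at most one set $G_k$ meets this segment, so the margin error is $1/2$. ∎

### A.6 Proof of Theorem 4

Write $\eta=\eta_k$. For admissible $\mu_1,\mu_2$, set $\nu_i=D_\#\mu_i$, $A_i=\mathrm{KL}(\mu_i\|P)$, $A=A_1+A_2$ and

$$\Gamma=\Big|\int\eta\,d\mu_1-\int\eta\,d\mu_2\Big|.$$

**Step 1: a bound in $W_2$.** Let $\delta=W_2(\nu_1,\nu_2)$. Add (9) for the pairs $(\mu_1,\mu_2)$ and $(\mu_2,\mu_1)$, and then apply Lemmas 1 and 2:

$$
\begin{aligned}
\mathcal T(\mu_1,\mu_2)+\mathcal T(\mu_2,\mu_1)&=[\Delta(\mu_1,\nu_2)-\Delta(\mu_1,\nu_1)]+[\Delta(\mu_2,\nu_1)-\Delta(\mu_2,\nu_2)]\\
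&\le\delta\big(\sqrt{2A_1}+\sqrt{2A_2}\big)+\delta^2 .
\end{aligned}
$$

Pinsker's inequality gives $\mathrm{KL}(\Pi_x\|\Pi_u)\ge2(\eta(x)-\eta(u))^2$. By Jensen's inequality,

$$4\Gamma^2\le\delta\,(2\sqrt A+\delta). \tag{15}$$

**Step 2: a bound in $W_1$.** Let $w=W_1(\nu_1,\nu_2)$. We claim that

$$\Gamma\le\sqrt{2w}\,(A+3)^{1/4}\le Lw+\frac{\sqrt{A+3}}{2L}. \tag{16}$$

The second inequality is the arithmetic–geometric mean inequality. The first is trivial for $w>1$ and follows from (15) for $w=0$.

For $0<w\le1$, couple $X_i\sim\mu_i$ so that $R=\|D(X_1)-D(X_2)\|$ has mean $w$. Let $B=\lfloor R/w\rfloor$, so that $\mathbb EB\le1$. Comparison with the weights $2^{-j-1}$ bounds the entropy of $B$ by $2\log2$.

The laws of $X_1$ and $X_2$ given $B$ are admissible. Their parameters $\delta_B$ and $A_B$ satisfy

$$\mathbb E\delta_B\le w\,\mathbb E(B+1)\le2w,\qquad\mathbb EA_B=A+I(B;X_1)+I(B;X_2)\le A+3 .$$

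Apply (15) conditionally on $B$, take square roots and average. The Cauchy–Schwarz and Jensen inequalities give $\Gamma\le\sqrt{w(\sqrt{A+3}+w)}$, which implies (16).

**Step 3: the Lipschitz approximation.** By the Arzelà–Ascoli theorem, some $L$-Lipschitz $h:\mathbb R^d\to[0,1]$ minimizes $\mathbb E(\eta(X)-h(D(X)))^2$. Clipping to $[0,1]$ cannot increase this error, so $h$ is optimal among all real-valued $L$-Lipschitz functions. Put $b=\eta-h\circ D$ and $s^2=\int b^2\,dP$, and assume $s>0$.

First-order optimality gives

$$\int b\,(g\circ D)\,dP\le\int b\,(h\circ D)\,dP\qquad\text{for every $L$-Lipschitz }g. \tag{17}$$

Taking $g=h\pm1$ shows that $\int b\,dP=0$. Let $m=\int b_+\,dP=\int b_-\,dP\le s/2$, and take the admissible laws $\mu_1=b_+P/m$ and $\mu_2=b_-P/m$.

By Kantorovich–Rubinstein duality and (17), $\int b\,(h\circ D)\,dP=mLw$. Bounding relative entropy by $\chi^2$ divergence gives $A\le s^2/m^2-2$. Hence (16) yields

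$$s^2=\int b\,\eta\,dP-mLw\le m(\Gamma-Lw)\le\frac{m\sqrt{A+3}}{2L}\le\frac{\sqrt{s^2+m^2}}{2L}\le\frac sL .$$

Thus $s\le1/L$.

**Step 4: optimality.** Take $X_0=\pm v$ in one dimension, with $v=1/(4L)$. For the positive class, $\eta=\frac12+2LD$, and $D(X)$ is symmetric. The odd part of an $L$-Lipschitz function has magnitude at most $L|z|$ at $z$. The approximation error is therefore at least

$$L\,(\mathbb ED(X)^2)^{1/2}=(1+o(1))Lv^2=\frac{1+o(1)}{16L}.\qquad∎$$

### A.7 Proof of Theorem 5

Encode the labels as $\pm1$. Put $t=\mathcal S/d$ and draw $v=\sqrt t\,\zeta$, with $\zeta$ uniform on $\{\pm1\}^d$. For a standard normal $G$ and $u\ge0$,

$$\mathbb E\tanh^2(u+\sqrt uG)=\mathbb E\tanh(u+\sqrt uG)\le u. \tag{18}$$

The equality is the tower property for the posterior mean of a random sign. The inequality holds because $\tanh$ is odd and 1-Lipschitz.

Given the training set $\mathcal D$, the signs $\zeta_j$ are independent with means $m_j=\tanh(\sqrt t\sum_iY_iX_{ij})$. By (18), $\mathbb Em_j^2\le Nt$.

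Given $\mathcal D$ and the test label $Y$, the coordinates of the test observation are independent. Coordinate $j$ has density $1+Ym_j\tanh(\sqrt t\,x)$ with respect to $\frac12\mathcal N(\sqrt t,1)+\frac12\mathcal N(-\sqrt t,1)$. By (18), its $\chi^2$ divergence from this mixture is at most $m_j^2t$. Since $Y$ is independent of $\mathcal D$,

$$I(Y;X,\mathcal D)\le dNt^2=N\mathcal S^2/d .$$

By Pinsker's inequality, the error averaged over $v$ is at least $\frac12-\mathcal S\sqrt{N/(2d)}$. The same bound therefore holds for some $v$. ∎

### A.8 Proof of Theorem 6

Encode the labels as $\pm1$, and let $\eta$ be the posterior probability of $+1$. Condition on the prototypes, and let $Z$ be the prototype nearest to $D(X)$, with ties broken by index.

For each cell $j$, let $a_j=\mathbb E[Y1\{D(X)\in\text{cell }j\}]$, and let $\hat a_j$ be its empirical version from the $N-M$ voting samples. The error of majority voting exceeds that of the best rule based on $Z$ by at most $\sum_j|\hat a_j-a_j|$. By Cauchy–Schwarz, this sum has mean at most $\sqrt{M/(N-M)}$.

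With $h$ from Theorem 4, the rule that thresholds $h(Z)$ at $1/2$ has excess error at most $2\,\mathbb E|\eta(X)-h(Z)|$. For every $L>0$, we conclude that

$$p_N-p^*\le\frac2L+2\,\mathbb E\min\{1,L\|D(X)-Z\|\}+\sqrt{\frac M{N-M}}. \tag{19}$$

Bounding the middle term by $2L\rho$ and optimizing over $L$ proves (4).

For (5), we use Maurey's empirical averaging argument. Given $X$, let $\bar X$ be the average of $m$ independent samples from $\Pi_X$. Conditional independence gives $I(X;\bar X)\le m\mathcal I$.

The I-MMSE formula $\mathcal I=\frac12\int_0^1\mathrm{mmse}(t)\,dt$ (Guo et al., 2005), together with the monotonicity of the MMSE in the SNR $t$, gives $\mathbb E\|X_0-D(X)\|^2\le2\mathcal I$. Hence $\mathbb E\|\bar X-D(X)\|^2\le2\mathcal I/m$. If $X'$ is a conditionally independent copy of $X$ given $\bar X$, then

$$I(X;X')\le m\mathcal I,\qquad\mathbb E\|D(X)-D(X')\|\le2\sqrt{2\mathcal I/m}.$$

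Set $\theta=M^{-1/2}$. Let $R(x)$ be the smallest radius for which the closed ball around $D(x)$ has $D_\#P$-measure at least $\theta$. The open ball of that radius has measure at most $\theta$. Applying (6) to the law of $(X,X')$ and to $P\otimes P$,

$$\mathbb P\big(\|D(X)-D(X')\|<R(X)\big)\le\frac{m\mathcal I+\log2}{\log(1/\theta)}.$$

The closed ball contains a prototype except with probability $e^{-M\theta}$. Outside these two exceptional events, $\|D(X)-Z\|\le\|D(X)-D(X')\|$. Therefore

$$\mathbb E\min\{1,L\|D(X)-Z\|\}\le e^{-\sqrt M}+\frac{2(m\mathcal I+\log2)}{\log M}+2L\sqrt{\frac{2\mathcal I}m}. \tag{20}$$

Let $\alpha=((1+\mathcal I)^2/\log N)^{1/5}$. If $\alpha>1$, then (5) is trivial. Otherwise, take $L=1/\alpha$ and $m=\lceil(1+\mathcal I)/\alpha^4\rceil$. Every term in (19) and (20) is then at most a universal multiple of $\alpha$, which proves (5). ∎
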